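\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\xx{\mathcal{X}}\def\zz{\mathcal{Z}}\def\pp{\mathcal{P}}
\def\bb{\mathcal{B}}\def\LL{\mathcal{L}}\def\rr{\mathcal{R}}
\def\HS{\mathrm{HS}}\def\mo{\mu^{\circ}}\def\Yo{Y^{\circ}}
\def\lhat{\hat\lambda}\def\Sboost{\hat S_{\mathrm{boost}}}

\begin{document}

\begin{center}
{\bf\Large Survival curves for arbitrary bounded hazards\\[3pt] with time-dependent covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

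\begin{quotation}\small
When covariates are continuous and time-static, survival curves cannot be estimated uniformly well without a restriction on the hazard, such as smoothness. We show that movement of the covariates removes this requirement. For every covariate process we determine, up to constants, the minimax risk of estimating the survival curve along a new covariate path, over all measurable hazards with values in a fixed interval. The risk tends to zero exactly when an occupation operator is compact. For this it suffices that the covariate values at two different times have a joint density. A boosted hazard estimator that does not know the covariate law is uniformly consistent whenever any estimator is. For covariates with Hurst indices $H_1,\ldots,H_p\in[1/2,1]$ it attains the minimax rate $n^{-1/(2+2\sum_kH_k)}$ in mean absolute error. For Brownian covariates with unknown drift this is $n^{-1/(p+2)}$, the rate of Lipschitz regression, although the hazard itself has no uniformly consistent estimator. We also obtain tests of the hazard model that need no smoothness.
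\end{quotation}

\section{Introduction}
Hazard models with time-dependent covariates are fitted to vital signs, account balances and queue lengths. The fitted hazard is seldom the end product. It is integrated along a trajectory to give a survival probability, an expected number of events, or the clock that triggers a transition in a simulation. We ask what must be assumed about the hazard for these integrals to be estimable.

Lee, Chen and Ishwaran~\cite{lee} introduced a nonparametric boosting procedure for this setting, later developed into the BoXHED software~\cite{boxhed}. Their guarantees concern a fixed finite-dimensional space of log-hazards. Sandqvist~\cite{sandqvist} recently proved consistency of a boosted sieve estimator at each bounded measurable hazard, without a rate or uniformity. Rates are known for smooth hazards~\cite{mckeague,nielsen,huang}, and for hazards of bounded sectional variation with baseline covariates~\cite{munch}. Restrictions of this kind appear unavoidable. In static problems their absence rules out uniform guarantees for prediction~\cite{devroye}, for covariate adjustment~\cite{robins} and for conditional independence testing~\cite{shah}.

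We show that, for survival curves, the obstruction comes from covariates that stand still. Once they move, a bound on the hazard is enough, and the difficulty of the problem is determined by the law of the paths.

\subsection{Survival curves along covariate paths}
We use the counting process model of~\cite{aalen,lee}, written so that the hazard can vary while the covariate dynamics stay fixed. Let $\xx=(0,1]^p$ and $\zz=(0,1]\times\xx$. Each subject has a history $\omega$, drawn from a law $Q$ on a standard Borel space. The history determines a covariate path $X(t)\in\RR^p$ and an indicator $\Yo(t)$ of being at risk in the absence of failure. Both are jointly measurable, and $\Yo(t)=0$ when $X(t)\notin\xx$. Write $Z(t)=(t,X(t))$. Given $\omega$, the failure time $T$ has the survival curve
\begin{equation}\label{eq:S}
S_\lambda(t)=\exp\Big\{-\int_0^t\Yo(u)\lambda(Z(u))\,du\Big\},\qquad 0\le t\le1.
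\end{equation}
This is the usual survival function for as long as the path is uncensored and in $\xx$. For internal covariates, $Q$ describes the dynamics with failure switched off. The hazard ranges over
\[
\LL=\{\text{all measurable }\lambda:\zz\to[\Lambda_L,\Lambda_U]\},\qquad 0<\Lambda_L<\Lambda_U<\infty.
\]
Put $Y(t)=\Yo(t)I(T\ge t)$ and $\Delta=I(T\le1)$. For $n$ independent subjects we observe $Y(\cdot)$, the values of $X(t)$ while $Y(t)=1$, the indicator $\Delta$, and $T$ if $\Delta=1$. An estimator $\hat S(t)$ is a function of these data and of a new independent history. Risks average over both. The minimax risk is
\[
\rr_n(Q)=\inf_{\hat S}\,\sup_{\lambda\in\LL}\,\sup_{t\le1}\ \EE\{\hat S(t)-S_\lambda(t)\}^2,
\]
where $\hat S$ may depend on $Q$.

Define the \emph{occupation operator} $A$ and three measures on $\zz$ by
\begin{gather*}
Af=\int_0^1\Yo(t)f(Z(t))\,dt,\qquad \mo(B)=\EE\,AI_B,\\
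\mu_n(B)=\frac1n\sum_{i=1}^n\int_0^1Y_i(t)I_B(Z_i(t))\,dt,\qquad \mu=\EE\mu_n.
\end{gather*}
The last two are the exposure measures of~\cite{lee}. By Jensen's inequality $A:L^2(\mo)\to L^2(Q)$ has norm at most one. If $I_t$ denotes the indicator of $(0,t]\times\xx$, then $S_\lambda(t)=\exp\{-A(I_t\lambda)\}$.

Under the measure $\Yo(t)\,dt\,dQ$, the adjoint $A^*G$ is the conditional expectation of $G(\omega)$ given $Z(t)$. Under the same measure, $w=d\mu/d\mo$ is the conditional expectation of $S_\lambda(t)$ given $Z(t)$, so $e^{-\Lambda_U}\le w\le1$. Finally,
\begin{equation}\label{eq:mean}
\EE\{\Delta f(Z(T))\}=\int f\lambda\,d\mu,
\end{equation}
and the likelihood of a log-hazard $F$ is proportional to $\exp\{-nR_n(F)\}$, where
\begin{equation}\label{eq:lik}
R_n(F)=\int e^F\,d\mu_n-\frac1n\sum_{i=1}^n\Delta_iF(Z_i(T_i)).
\end{equation}

\subsection{The cumulative hazard of a path has no gradient}
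A central observation of~\cite{lee} is that $R_n$ has no gradient in generic function spaces. Our target has the same defect. Suppose that the cumulative hazard $A\lambda(\omega)$ had a gradient $L(\omega,\cdot)\in L^2(\mo)$, meaning that $Af(\omega)=\int L(\omega,z)f(z)\,d\mo(z)$ for all $f$. By~\eqref{eq:mean}, averaging $\Delta_i\,(L/w)(Z_i(T_i))$ over the sample would then give an unbiased estimate with variance $O(1/n)$, however rough $\lambda$ is. This is the mechanism behind the Nelson--Aalen estimator. With continuous covariates, however, the graph of a path is a $\mo$-null set, and no gradient exists.

What matters is how well $A$ can be approximated by an operator that does have one. A static covariate retains the fine structure of $\lambda$ in $x$, and no approximation works. A moving covariate averages the fine structure out.

\subsection{Contributions and earlier ideas}
Theorem~\ref{thm:minimax} in Section~\ref{sec:minimax} shows, with no assumption on $Q$, that $\rr_n(Q)$ equals the cost of the best approximate gradient up to constants. This gives a necessary and sufficient condition for uniform consistency.

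Section~\ref{sec:algo} describes a boosted estimator, and Section~\ref{sec:guarantees} analyzes it. Theorem~\ref{thm:universal} shows that it is uniformly consistent for every $Q$ that admits a uniformly consistent estimator. Theorem~\ref{thm:rates} gives sharp rates, without logarithmic factors, for Brownian covariates with path-dependent drift, for fractional Brownian covariates, and for random intercepts and slopes. Corollary~\ref{cor:test} gives a specification test. To our knowledge these are the first guarantees for individual survival curves with continuous covariates that are uniform over all bounded measurable hazards.

Several ingredients have precedents. The smoothing effect of integration along irregular paths is well known~\cite{geman,davie,catellier}, as is its analogue for straight lines~\cite{golse}. It has been used to approximate integrals of a \emph{known} rough function along a path~\cite{altmeyer}. The Fourier estimate behind Lemma~\ref{lem:movement} is of this type. Prediction of $\int f(t,X(t))\,dt$ from scalar responses is studied in~\cite{muller,wang}, where $f$ is smooth or lies in a reproducing kernel Hilbert space. Our lower bound in Theorem~\ref{thm:minimax} follows the duality approach to near-optimality of linear estimators in Gaussian models~\cite{donoho,juditsky}, and combines it with the van Trees argument~\cite{gill}. The stopping rule is a form of multiaccuracy~\cite{kim}, and the multiscale sum in Lemma~\ref{lem:balance} is familiar from estimation in Wasserstein distance~\cite{niles}.

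Section~\ref{sec:discussion} discusses limitations. Proofs omitted from the text are in the Appendix. The constants $c,C>0$ may change between appearances. They depend only on $\Lambda_L,\Lambda_U$ and, in statements that invoke Assumption~\ref{asm}, on $p$, the $H_k$, $M$ and the smoothness parameters.

\section{The minimax risk}\label{sec:minimax}

\subsection{Approximate gradients}
The operators with a square-integrable gradient are the Hilbert--Schmidt operators $K:L^2(\mo)\to L^2(Q)$. They have the form $Kf(\omega)=\int L(\omega,z)f(z)\,d\mo(z)$, with $\|K\|_\HS^2=\iint L^2\,d\mo dQ$. Let $\bb$ be the set of measurable $f:\zz\to[-1,1]$, and define
\begin{equation}\label{eq:kappa}
\kappa_n(Q)=\inf_K\Big\{\frac{\|K\|_\HS^2}{n}+\sup_{f\in\bb}\|(A-K)f\|_{Q,2}^2\Big\}.
\end{equation}
This quantity involves neither the hazard nor the failure times.

\begin{theorem}[Minimax risk for an arbitrary covariate process]\label{thm:minimax}
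There are constants $c,C>0$, depending only on $\Lambda_L$ and $\Lambda_U$, such that for every $Q$ and every $n\ge1$,
\[
c\,\kappa_n(Q)\le\rr_n(Q)\le C\,\kappa_n(Q).
\]
\end{theorem}

The difficulty in the upper bound is that failures must be weighted by $1/w$, and $w$ depends on the unknown rough hazard. But $w$ at time $t$ depends on $\lambda$ only through the survival curves at time $t$. An error in the curves therefore affects only later times, and a Picard iteration over split samples controls it. For the lower bound, the dual of~\eqref{eq:kappa} supplies a Gaussian field, whose sine gives a prior on bounded hazards.

\subsection{When uniform estimation is possible}
\begin{definition}
The law $Q$ is \emph{dispersive} if $\{Af:f\in\bb\}$ is totally bounded in $L^2(Q)$, that is, if $A$ is compact as an operator on $L^\infty(\mo)$.
\end{definition}

\begin{corollary}\label{cor:criterion}
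We have $\rr_n(Q)\to0$ if and only if $Q$ is dispersive. This holds whenever $(X(t),X(u))$ has a Lebesgue density on $\RR^{2p}$ for almost every pair $(t,u)$.
\end{corollary}

\begin{remark}
The sufficient condition needs no Markov property, no regularity of the densities, and no further assumption on censoring. In contrast, suppose that $\Yo\equiv1$ and that one coordinate of $X$ is static with an atomless law. Independent random signs built from that coordinate are mapped by $A$ to an orthonormal sequence. Hence $Q$ is not dispersive, which recovers the classical impossibility.
\end{remark}

\section{The boosted survival estimator}\label{sec:algo}
The estimator in the proof of Theorem~\ref{thm:minimax} uses $Q$. We now describe one that does not.

\subsection{Balanced log-hazards}
Fix exponents $H_1,\ldots,H_p\in(0,1]$, and treat time as coordinate $0$ with $H_0=1$. Put
\[
d=1+H_1+\cdots+H_p.
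\]
For $j\ge0$, let $\pp_j$ partition $\zz$ into half-open boxes with side $2^{-\lfloor jH_k\rfloor}$ in coordinate $k$. The partitions are nested, $\pp_j$ has at most $2^{jd}$ boxes, and each box lasts for time $2^{-j}$. Let $V_j$ be the space of functions that are constant on these boxes. Fix a finest level $J\ge0$ with $2^{Jd}\le n$.

The observed and fitted failure frequencies of a box $B$ are
\[
O(B)=\frac1n\sum_{i=1}^n\Delta_iI_B(Z_i(T_i)),\qquad E_F(B)=\int_Be^F\,d\mu_n.
\]
Their difference $E_F(B)-O(B)$ is the derivative of $R_n$ at $F$ in the direction of the tree learner $I_B$. Equivalently, it is the inner product of $I_B$ with the gradient derived in~\cite{lee}.

\begin{definition}
A function $F\in V_J$ is \emph{balanced} if
\begin{equation}\label{eq:balance}
\{E_F(B)-O(B)\}^2\le\mu_n(B)/n\qquad\text{for all }B\in\pp_0\cup\cdots\cup\pp_J.
\end{equation}
Given a balanced $F$, set
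\begin{equation}\label{eq:estimator}
\eta=\{2^{J(d-1)}/n\}^{1/2},\qquad\lhat=\min(e^F,1/\eta),\qquad\Sboost(t)=S_{\lhat}(t).
\end{equation}
\end{definition}

Our guarantees hold for every balanced $F$ chosen measurably from the data. They therefore cover any boosting procedure on $V_J$, with any trees and step-sizes, at any iteration at which~\eqref{eq:balance} holds.

\subsection{A boosting procedure}
Algorithm~\ref{alg} is one way to reach balance. Each step moves a fitted frequency halfway to the observed one.

\begin{algorithm}[htb]
\caption{Boosting until balance}\label{alg}
\begin{algorithmic}[1]
\STATE Set $F=0$
\WHILE{some box $B$ violates \eqref{eq:balance}}
\STATE $F\leftarrow F+I_B\log\dfrac{O(B)+E_F(B)}{2E_F(B)}$
\ENDWHILE
\STATE Return $\lhat$ and $\Sboost$ from \eqref{eq:estimator}
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg} terminates almost surely.
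\end{proposition}
\begin{proof}
Almost surely every box containing a failure has positive exposure. Then $R_n$ is bounded below on $V_J$, and a violating box has $\mu_n(B)>0$. Abbreviate its frequencies to $O$ and $E$. Since $\log y\ge1-1/y$, the update changes $R_n$ by
\[
\frac{O-E}{2}-O\log\frac{O+E}{2E}\le-\frac{(O-E)^2}{2(O+E)}\le-\frac{(O-E)^2}{4+2|O-E|}.
\]
There are finitely many boxes, so for given data $|O-E|$ is bounded away from zero over all violations. Hence there are finitely many updates.
\end{proof}

\section{Uniform consistency and rates}\label{sec:guarantees}

\subsection{Strategy}
We cannot show that $\lhat$ is close to $\lambda$, because in general it is not. Instead, fix the data and let $G(\omega)$ be the sign of $A\{I_t(\lhat-\lambda)\}(\omega)$. Then
\begin{equation}\label{eq:dual}
\|\Sboost(t)-S_\lambda(t)\|_{Q,1}\le\|A\{I_t(\lhat-\lambda)\}\|_{Q,1}
=\int\phi\,(\lhat-\lambda)\,d\mu,\qquad\phi=\frac{I_t\,A^*G}{w}.
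\end{equation}
Balance makes such averages small, simultaneously for all $\phi$ that trees approximate well. Movement of the covariates forces this particular $\phi$ to be of that kind, although $G$ and $\lambda$ are arbitrary.

\subsection{Bounding averaged errors using balance}
Let $P_j$ be the orthogonal projection of $L^2(\mu)$ onto $V_j$.

\begin{lemma}\label{lem:balance}
Suppose only that the subjects are i.i.d.\ and that \eqref{eq:mean} holds with $0\le\lambda\le\Lambda_U$. Given $b_0,\ldots,b_J\ge0$, put $b_{-1}=1$. Let $\Phi$ be the set of $\phi\in\bb$ with $\|\phi-P_j\phi\|_{\mu,2}\le b_j$ for $0\le j\le J$. Then $\EE\|\lhat\|_{\mu,2}^2\le C$ and
\[
\EE\sup_{\phi\in\Phi}\Big|\int\phi\,(\lhat-\lambda)\,d\mu\Big|
\le b_J\|\lambda-P_J\lambda\|_{\mu,2}+C\eta+C\sum_{j=0}^Jb_{j-1}\Big(\frac{2^{jd}}{n}\Big)^{1/2}.
\]
\end{lemma}

The bound is useful even with about $n$ boxes, when each contains $O(1)$ failures. A subject spends only a short time in any box, so many subjects pass through it. Its exposure is measured accurately even though its hazard is not.

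\subsection{Bounding roughness using movement}
The covariate process enters through $\beta_{-1}=1$ and
\[
\beta_j=2^{-j/2}+\sup_{|G|\le1}\ \inf_{v\in V_j}\|A^*G-v\|_{\mo,2},\qquad j\ge0.
\]

\begin{lemma}\label{lem:phi}
For all $\lambda\in\LL$, $t\le1$ and $|G|\le1$, the function $\phi=I_tA^*G/w$ satisfies $\|\phi\|_\infty\le C$ and $\|\phi-P_j\phi\|_{\mu,2}\le C\beta_j$. If $Q$ is dispersive then $\beta_j\to0$.
\end{lemma}

To obtain rates we compare $X$ with a reference process. Let $W$ have independent coordinates, the $k$-th being a standard fractional Brownian motion with Hurst index $H_k\in(0,1]$. Thus $H_k=1/2$ gives Brownian motion, and $H_k=1$ gives a line with a standard normal slope. Let $Q_0$ be the $\sigma$-finite law of $x+W(\cdot)$ when $x$ is distributed according to Lebesgue measure on $\RR^p$.

\begin{assumption}\label{asm}
For some $M\ge1$:
\begin{enumerate}
\item[(i)] the law of $X(\cdot)$ has a density $D$ with respect to $Q_0$, and $\int D^2\,dQ_0\le M$;
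\item[(ii)] for almost every $t$, the density of $X(t)$ lies between $1/M$ and $M$ on $\xx$;
\item[(iii)] $\Yo(t)=I\{t\le U,\ X(t)\in\xx\}$, where the censoring time $U$ has, given $X(\cdot)$, a hazard bounded by $M$ on $[0,1]$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:examples}
Let $X(0)$ have a bounded density that is bounded below on $\xx$. Then (i) and (ii) hold for $X=X(0)+W$ with $W$ independent of $X(0)$, and in this case $D$ is bounded. They also hold for $dX=b\,dt+dW$, where $W$ is a Brownian motion and $b$ is any bounded adapted drift. The drift may depend on the whole past and on unobserved variables. Here (i) follows from Girsanov's theorem, and (ii) from the Markovian projection of~\cite{gyongy} and the Gaussian bounds of~\cite{aronson}. Condition (i) also holds, with all $H_k=1$, for straight lines whose intercepts and slopes have a bounded, compactly supported joint density. Failure outside $\xx$ can be counted as censoring.
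\end{remark}

Whenever Assumption~\ref{asm} is used, the partitions are built from the same exponents $H_k$.

\begin{lemma}\label{lem:movement}
If Assumption~\ref{asm} holds and every $H_k\ge1/2$, then $\beta_j\le C2^{-j/2}$.
\end{lemma}

\subsection{Formal statements}
\begin{theorem}[Boosting succeeds whenever any method does]\label{thm:universal}
For every $Q$ and every $\lambda\in\LL$,
\begin{equation}\label{eq:oracle}
\sup_{t\le1}\EE|\Sboost(t)-S_\lambda(t)|\le C\beta_J\|\lambda-P_J\lambda\|_{\mu,2}+C\sum_{j=0}^J\beta_{j-1}\Big(\frac{2^{jd}}{n}\Big)^{1/2}.
\end{equation}
Take any exponents $H_k$ and $J=\lfloor d^{-1}\log_2n\rfloor$. Then the left side tends to zero uniformly over $\lambda\in\LL$ if and only if $\rr_n(Q)\to0$.
\end{theorem}

To compare movement with smoothness, put $\LL^0=\LL$. For $0<s\le\min_kH_k$ and a fixed $R>0$, let $\LL^s$ consist of the $\lambda\in\LL$ with
\[
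|\lambda(z)-\lambda(z')|\le R\sum_{k=0}^p|z_k-z_k'|^{s/H_k}.
\]

\begin{theorem}[Sharp rates]\label{thm:rates}
Let $Q$ satisfy Assumption~\ref{asm}, let $0\le s\le\min_kH_k$, and put $r_n=n^{-(s+1/2)/(2s+d)}$.
\begin{enumerate}
\item[(a)] Every estimator, even one that knows $Q$, has $\sup_{\lambda\in\LL^s}\EE|\hat S(1)-S_\lambda(1)|\ge c\,r_n$.
\item[(b)] If every $H_k\ge1/2$ and $J=\lfloor(2s+d)^{-1}\log_2n\rfloor$, then
\[
\sup_{\lambda\in\LL^s}\,\sup_{t\le1}\ \EE|\Sboost(t)-S_\lambda(t)|\le C\,r_n.
\]
\item[(c)] If $D\le M$, then $c\,n^{-1/d}\le\rr_n(Q)\le C\,n^{-1/d}$ for all $H_1,\ldots,H_p\in(0,1]$.
\end{enumerate}
\end{theorem}

Suppose that $H_1=\cdots=H_p=H$, and let $\gamma=s/H$ be the H\"older exponent in $x$. Then
\[
r_n=n^{-\gamma'/(2\gamma'+p)},\qquad\gamma'=\gamma+\frac1{2H}.
\]
This is the usual rate for $p$-dimensional regression with $\gamma'$ derivatives. Brownian movement is thus worth exactly one derivative, and a random slope is worth half of one. By (c), the exponent approaches the parametric one as the paths become rougher, in every fixed dimension. For the hazard itself, the proof of (a) shows that the worst-case $L^1(\mo)$ error is at least $c\,n^{-s/(2s+d)}$, which does not vanish when $s=0$.

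\subsection{Testing the hazard model}
Model~\eqref{eq:S} says that risk depends on the history only through $Z(t)$. To test this, let $T$ instead have the conditional hazard $\Yo(t)\alpha(t,\omega)$, for any measurable $\alpha$ with values in $[0,\Lambda_U]$. Define $\lambda$ by~\eqref{eq:mean}. Let $G(\omega)\in[-1,1]$ be observed by a time $t_0<1$; it might be a treatment indicator or a function of the earlier path. Put
\[
\theta=\EE\Big[G\Big\{I(t_0<T\le1)-\int_{t_0}^1Y(t)\lambda(Z(t))\,dt\Big\}\Big].
\]
Then $\theta=0$ under the null hypothesis that $\alpha(t,\omega)$ is a function of $Z(t)$. This parameter is a current-state version of the local covariance measure of Christgau, Petersen and Hansen~\cite{christgau}, whose test assumes convergence rates for the nuisance estimators. Let $\hat\theta$ be the corresponding average over a second sample of size $n$, with $\lhat$ in place of $\lambda$.

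\begin{corollary}\label{cor:test}
Suppose that Assumption~\ref{asm} holds with every $H_k\ge1/2$, and let $J=\lfloor d^{-1}\log_2n\rfloor$. Then $\EE|\hat\theta-\theta|\le Cn^{-1/(2d)}$ for all $\alpha$ and $G$. If $a_nn^{1/(2d)}\to\infty$, the test that rejects when $|\hat\theta|>a_n$ has size tending to zero uniformly over the null hypothesis. Its power tends to one uniformly over $|\theta|\ge2a_n$.
\end{corollary}

Nothing is assumed about the relation between $G$ and $X$. For static continuous variables, by contrast, no valid test of conditional independence has nontrivial power~\cite{shah}.

\section{Discussion}\label{sec:discussion}
The cellwise likelihood estimator is described in~\cite{lee} as prone to overfitting, and as an estimate of the hazard it is. Our results show that this overfitting can be harmless for survival curves. With about $n$ boxes and $s=0$, every balanced fit has the optimal rate in Theorem~\ref{thm:rates}(b), however closely it follows the observed failure counts.

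Some questions remain. We assume that paths are observed continuously, and we do not determine the sampling frequency that preserves the rates. The optimal grid depends on $s$ and on the Hurst indices. When some $H_k<1/2$, our rate-optimal estimator uses $Q$. Finally, \eqref{eq:S} is conditional on a path, so a forecast beyond the observed part of a path also needs a model for the covariates.

\bigskip
\begin{center}{\large\scshape Appendix: Proofs}\end{center}

\subsection*{Proof of Theorem~\ref{thm:minimax}}
Since $K=0$ gives a value at most one, the infimum in~\eqref{eq:kappa} may be restricted to the weakly compact ball $\|K\|_\HS^2\le n$. The objective is weakly lower semicontinuous, so the infimum is attained. Also, $\kappa_n$ is nonincreasing and $n\kappa_n$ is nondecreasing.

\emph{Upper bound.} We construct estimators $\hat S_n$ with values in $[e^{-\Lambda_U},1]$ recursively. Write $e_n(t)=\EE\{\hat S_n(t)-S_\lambda(t)\}^2$. Let $\hat S_0=1$. Every $K$ satisfies $\|A1\|_{Q,2}^2\le2\|K\|_\HS^2+2\|(A-K)1\|_{Q,2}^2$, so $e_0(t)\le\Lambda_U^2\|A1\|_{Q,2}^2\le2\Lambda_U^2\kappa_1$.

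For $n\ge1$, compute $\tilde S=\hat S_{\lfloor n/2\rfloor}$ from the first $\lfloor n/2\rfloor$ subjects. Let $\tilde w\in[e^{-\Lambda_U},1]$ be the conditional expectation of $\tilde S(t)$ given $Z(t)$ under $\Yo(t)\,dt\,dQ$. Since $Z(t)$ includes time, Jensen's inequality gives
\begin{equation}\label{eq:volterra}
\int I_t(w-\tilde w)^2\,d\mo\le\int_0^t\|S_\lambda(u)-\tilde S(u)\|_{Q,2}^2\,du.
\end{equation}
Let $K$, with kernel $L$, attain $\kappa_n$. Summing over the remaining subjects, define
\[
\hat h(t)=\frac1{\lceil n/2\rceil}\sum_iI(T_i\le t)\frac{L(\omega,Z_i(T_i))}{\tilde w(Z_i(T_i))}.
\]
Let $\hat S_n(t)$ be the exponential of $-\hat h(t)$ after truncating $\hat h(t)$ to $[0,\Lambda_U]$.

Condition on $\tilde S$ and $\omega$. By~\eqref{eq:mean}, $\hat h(t)$ has mean $K(I_t\lambda w/\tilde w)(\omega)$ and variance at most $Cn^{-1}\int L(\omega,\cdot)^2d\mo$. Its bias for $A(I_t\lambda)$ is
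\[
(K-A)(I_t\lambda w/\tilde w)+A\{I_t\lambda(w-\tilde w)/\tilde w\}.
\]
The first argument is bounded by $\Lambda_Ue^{\Lambda_U}$. For the second term use $\|A\|\le1$ and~\eqref{eq:volterra}. This gives
\[
e_n(t)\le C_0\kappa_n+C_0\int_0^te_{\lfloor n/2\rfloor}(u)\,du,
\]
with $C_0$ depending only on $\Lambda_U$. Both $\kappa_n$ and $\kappa_{\lfloor n/2\rfloor+1}$ are at most $2\kappa_{n+1}$. Induction on $n$ therefore yields $e_n(t)\le2\max(C_0,\Lambda_U^2)\,e^{2C_0t}\kappa_{n+1}$, which proves the upper bound.

\emph{Lower bound.} For a finitely supported probability measure $\pi$ on $\bb$, put
\[
\Theta(K,\pi)=\|K\|_\HS^2/n+\int\|(A-K)f\|_{Q,2}^2\,d\pi(f).
\]
Fan's theorem~\cite[Theorem 2]{fan} allows a minimum and a supremum to be interchanged when the function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. It applies on the ball above. Hence some $\pi$ has $\min_K\Theta(K,\pi)\ge\kappa_n/2$.

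Diagonalize the finite-rank operator $\int f\otimes f\,d\pi=\sum_k\gamma_k\psi_k\otimes\psi_k$, with $\gamma_k>0$ and $\psi_k$ orthonormal in $L^2(\mo)$. Expanding each $f$ in the support of $\pi$ in this basis shows that $\sum_k\gamma_k\psi_k^2=\int f^2d\pi\le1$ almost everywhere. We choose versions for which the bound holds everywhere. Minimizing separately over each $K\psi_k$ gives
\[
\min_K\Theta(K,\pi)=\sum_k\|Af_k\|_{Q,2}^2,\qquad f_k=\Big(\frac{\gamma_k}{1+n\gamma_k}\Big)^{1/2}\psi_k.
\]
Thus the $f_k$ are orthogonal, and
\begin{equation}\label{eq:fk}
\|f_k\|_{\mo,2}^2\le1/n,\qquad v:=\sum_kf_k^2\le1,\qquad\sum_k\|Af_k\|_{Q,2}^2\ge\kappa_n/2.
\end{equation}

Let $\xi=(\xi_k)$ be standard normal. With $\lambda_0=(\Lambda_L+\Lambda_U)/2$ and $a=(\Lambda_U-\Lambda_L)/4$, define
\[
\lambda_\xi=\lambda_0+a\,e^{v/2}\sin\Big(\sum_k\xi_kf_k\Big)\in\LL.
\]
Since $\EE\cos(\sum_k\xi_kf_k)=e^{-v/2}$, we have $\EE\,\partial_k\lambda_\xi=af_k$ pointwise.

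We may reveal the complete histories of the sampled subjects, which leaves the likelihood unchanged. The $\xi$-gradient of the joint log-density of $\xi$ and the data is
\[
\zeta=-\xi+\sum_{i=1}^n\int_0^1\frac{\nabla\lambda_\xi}{\lambda_\xi}(Z_i(t))\,\{dI(T_i\le t)-Y_i(t)\lambda_\xi(Z_i(t))\,dt\}.
\]
Given $\xi$, the summands are independent martingale integrals. For a unit vector $u$, \eqref{eq:fk} and $\mu\le\mo$ therefore give
\[
\EE(u\cdot\zeta)^2=1+n\,\EE\int\frac{(u\cdot\nabla\lambda_\xi)^2}{\lambda_\xi}\,d\mu\le1+\frac{ea^2}{\Lambda_L}.
\]

We may assume that $\hat S(1)\in[e^{-\Lambda_U},1]$. Fix the new history $\omega$, and put $\hat h=-\log\hat S(1)$ and $h(\xi)=A\lambda_\xi(\omega)$. The likelihood, $h$ and their derivatives are bounded in $\xi$, so integration by parts gives
\[
\EE\{(\hat h-h)\zeta\}=\EE\nabla h=a\,(Af_k(\omega))_k.
\]
Apply the Cauchy--Schwarz inequality in the direction of this vector to get $\EE(\hat h-h)^2\ge c\sum_kAf_k(\omega)^2$. Now integrate over $\omega$, and use~\eqref{eq:fk} and $|\hat S(1)-S_{\lambda_\xi}(1)|\ge e^{-\Lambda_U}|\hat h-h|$. \qed

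\subsection*{Proof of Corollary~\ref{cor:criterion}}
If $K$ attains $\kappa_n$, then $A\bb$ lies within $\kappa_n^{1/2}$ of the totally bounded set $K\bb$. So $\kappa_n\to0$ implies that $Q$ is dispersive. Conversely, let $\Pi$ project onto the span of a finite $\varepsilon$-net of $A\bb$. The finite-rank operator $K=\Pi A$ shows that $\limsup\kappa_n\le\varepsilon^2$.

Under the density condition there is a Lebesgue integrable $q$ on $\zz^2$ with
\[
\|Af\|_{Q,2}^2=\iint f(z)f(z')q(z,z')\,dz\,dz'.
\]
Any sequence in $\bb$ has a subsequence $f_l$ that converges weak$^*$ in $L^\infty(\zz,dz)$, say to $f$. Products of integrable functions span a dense subspace of $L^1(\zz^2)$. Hence the bounded sequence $(f_l-f)\otimes(f_l-f)$ tends weak$^*$ to zero, and $\|Af_l-Af\|_{Q,2}\to0$. \qed

\subsection*{Proof of Lemma~\ref{lem:balance}}
Discard the boxes with $\mu(B)=0$, which almost surely carry no data. Define $h,\rho\in V_J$ by $h=E_F(B)/\mu(B)$ and $\rho=\mu_n(B)/\mu(B)$ on $B\in\pp_J$. Then $h=\rho e^F$, and $P_jh=E_F(B)/\mu(B)$ on each $B\in\pp_j$ for $j\le J$. With $P_{-1}=0$,
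\begin{equation}\label{eq:decomp}
\begin{aligned}
\int\phi(\lhat-\lambda)\,d\mu={}&\int(\phi-P_J\phi)(P_J\lambda-\lambda)\,d\mu
+\sum_{j=0}^J\int(P_j\phi-P_{j-1}\phi)\,P_j(h-\lambda)\,d\mu\\
&+\int\phi(\lhat-h)\,d\mu.
\end{aligned}
\end{equation}
The first term is at most $b_J\|\lambda-P_J\lambda\|_{\mu,2}$ in absolute value.

For the sum, note that $\|P_j\phi-P_{j-1}\phi\|_{\mu,2}\le b_{j-1}$. The frequency $O(B)$ has mean $\int_B\lambda\,d\mu$ and variance at most $\Lambda_U\mu(B)/n$. By balance, $\EE\{E_F(B)-O(B)\}^2\le\mu(B)/n$. Hence
\[
\EE\|P_j(h-\lambda)\|_{\mu,2}^2=\sum_{B\in\pp_j}\frac{\EE\{E_F(B)-\int_B\lambda\,d\mu\}^2}{\mu(B)}\le\frac{2(1+\Lambda_U)2^{jd}}{n}.
\]
This bounds the sum uniformly in $\phi$. Taking $j=J$ also gives $\EE\|h\|_{\mu,2}^2\le C$.

For the last term, a subject spends at most $2^{-J}$ in a box of $\pp_J$. So $\mathrm{Var}\,\mu_n(B)\le2^{-J}\mu(B)/n$, and $\EE\|\rho-1\|_{\mu,2}^2\le\eta^2$. Where $\rho\ge1/2$, we have
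\[
|e^F-h|\le2h|\rho-1|,\qquad0\le e^F-\lhat\le\eta e^{2F}/4\le\eta h^2.
\]
Where $\rho<1/2$, we have $|\lhat-h|\le h+1/\eta\le2h|\rho-1|+4(\rho-1)^2/\eta$. In both cases
\[
|\lhat-h|\le2\eta h^2+5(\rho-1)^2/\eta,\qquad\lhat^2\le4h^2+4(\rho-1)^2/\eta^2.
\]
Integrating gives $\EE\|\lhat-h\|_{\mu,1}\le C\eta$ and $\EE\|\lhat\|_{\mu,2}^2\le C$. \qed

\subsection*{Proof of Lemma~\ref{lem:phi}}
Let $\delta_j(f)$ be the distance from $f$ to $V_j$ in $L^2(\mo)$. It is a seminorm. Suppose that $f_1,f_2$ take values in two intervals, on whose product $\Psi$ is Lipschitz with constant $\ell$ in each argument. Box averages stay in these intervals, so
\begin{equation}\label{eq:lip}
\delta_j(\Psi(f_1,f_2))\le\ell\{\delta_j(f_1)+\delta_j(f_2)\}.
\end{equation}
A time slab of duration $2^{-j}$ has $\mo$-measure at most $2^{-j}$, so $\delta_j(I_u)\le2^{-j/2}$. As $|A^*G|\le1$, both $I_uA^*G$ and $(1-I_u)A^*G$ have $\delta_j\le\beta_j$.

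Let $q_u(\omega)\in[0,\Lambda_U]$ be the conditional density of $T$ at $u$. From $S_\lambda(t)=1-\int_0^tq_u\,du$ we obtain
\begin{equation}\label{eq:w}
w=1-\int_0^1(1-I_u)A^*q_u\,du.
\end{equation}
Hence $\delta_j(w)\le\Lambda_U\beta_j$. Since $w\ge e^{-\Lambda_U}$, applying~\eqref{eq:lip} to the quotient gives $\delta_j(\phi)\le C\beta_j$. The first claim follows because $\mu\le\mo$.

Now let $Q$ be dispersive and $\varepsilon>0$. Choose a finite-rank $K$ with $\sup_{f\in\bb}\|(A-K)f\|_{Q,2}\le\varepsilon$. By duality $\|(A-K)^*G\|_{\mo,1}\le\varepsilon$ for $|G|\le1$. Let $P_j^\circ$ be the projection of $L^2(\mo)$ onto $V_j$. It is a contraction in $L^1$ and in $L^\infty$, so
\[
\tfrac12\delta_j(A^*G)^2\le\|A^*G-P_j^\circ A^*G\|_{\mo,1}\le\|K^*-P_j^\circ K^*\|_\HS+2\varepsilon.
\]
The partitions generate the Borel sets, so $P_j^\circ$ converges strongly to the identity. The Hilbert--Schmidt norm therefore tends to zero, and $\beta_j\to0$. \qed

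\subsection*{Proof of Lemma~\ref{lem:movement}}
We prove slightly more, for use in Theorem~\ref{thm:rates}(c). Allow any $H_k\in(0,1]$, and let $m$ be the least integer with $2m\ge\max_k1/H_k$. Let $V_j^m$ consist of the functions that, on each box of $\pp_j$, are constant in $t$ and polynomial of degree less than $m$ in each $x_k$. Let $\delta_j^m$ denote distance to $V_j^m$ in $L^2(\zz,dz)$.

Regard $g\in L^2(Q_0)$ as a function $g(x,W)$ of the starting point and the reference process, and define
\[
\mathcal{T}g(t,x)=\EE\,g(x-W(t),W).
\]
We first show that
\begin{equation}\label{eq:averaging}
\delta_j^m\{(1-I_u)\mathcal{T}g\}\le C2^{-j/2}\|g\|_{Q_0,2},\qquad0\le u\le1.
\end{equation}

The Fourier transform of $\mathcal{T}g$ in $x$ is $\widehat{\mathcal{T}g}(t,\xi)=\EE\{\hat g(\xi,W)e^{-i\xi\cdot W(t)}\}$. We use the following fact. If a complex process $N$ on a subinterval of $[0,1]$ has $|\EE N(t)\overline{N(t')}|\le k(t-t')$, then for every square-integrable variable $\Gamma$,
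\begin{equation}\label{eq:schur}
\int|\EE\,\Gamma N(t)|^2\,dt\le\EE|\Gamma|^2\int_{-1}^1k(v)\,dv.
\end{equation}
Indeed, Young's inequality gives $\EE|\int a(t)N(t)\,dt|^2\le\|a\|_2^2\int_{-1}^1k$, and \eqref{eq:schur} is the adjoint inequality.

For $N(t)=e^{-i\xi\cdot W(t)}$ we may take $k(v)=k_\xi(v)=\exp(-\frac12\sum_l\xi_l^2|v|^{2H_l})$. Thus for each spatial coordinate $l$,
\begin{equation}\label{eq:space}
\int_0^1|\widehat{\mathcal{T}g}(t,\xi)|^2\,dt\le C|\xi_l|^{-1/H_l}\,\EE|\hat g(\xi,W)|^2.
\end{equation}
For $N(t)=e^{-i\xi\cdot W(t+h)}-e^{-i\xi\cdot W(t)}$ we may take $k(v)=|2k_\xi(v)-k_\xi(v+h)-k_\xi(v-h)|$. Its integral is at most $4h$, because $k_\xi$ has total variation at most $2$. By Plancherel's theorem,
\begin{equation}\label{eq:time}
\int_0^{1-h}\!\!\int|\mathcal{T}g(t+h,x)-\mathcal{T}g(t,x)|^2\,dx\,dt\le4h\|g\|_{Q_0,2}^2.
\end{equation}

The projection onto $V_j^m$ is a product of commuting orthogonal projections, one for each coordinate. Its error is at most the sum of their errors. The squared error of averaging over time intervals of length $2^{-j}$ is at most the mean of the left side of~\eqref{eq:time} over $h\in(0,2^{-j})$. It is therefore at most $C2^{-j}\|g\|_{Q_0,2}^2$.

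In spatial coordinate $l$ the mesh is $h_l\le2\cdot2^{-jH_l}$. Split a function $f$ at frequency $|\xi_l|=1/h_l$. Bound the error of the high part by its norm, and that of the low part by $Ch_l^m$ times the norm of its $m$-th derivative. The squared error is then at most
\[
C\iint\min(1,|h_l\xi_l|^{2m})|\hat f|^2\,d\xi\,dt\le C\iint|h_l\xi_l|^{1/H_l}|\hat f|^2\,d\xi\,dt.
\]
For $f=\mathcal{T}g$ this is at most $C2^{-j}\|g\|_{Q_0,2}^2$ by~\eqref{eq:space}. This proves~\eqref{eq:averaging} for $u=0$. The factor $1-I_u$ can increase the error only in the time slab containing $u$. That slab contributes at most $2^{-j/2}\|g\|_{Q_0,2}$, since $\|\mathcal{T}g(t,\cdot)\|_2\le\|g\|_{Q_0,2}$ for every $t$. Hence~\eqref{eq:averaging} holds.

Now let $\rho_G(t,\cdot)$ be the Lebesgue density of $\EE\{G\,I(t\le U);X(t)\in dx\}$. On $\zz$ we have $d\mo=\rho_1\,dz$ and $A^*G=\rho_G/\rho_1$, with $e^{-M}/M\le\rho_1\le M$. Let $\pi(u\mid X)\le M$ be the conditional density of $U$. Put $g_*=\EE(G\mid X)$ and $g_u=\EE(G\mid X,U=u)\,\pi(u\mid X)$. Then $\EE\{G\,I(t\le U)\mid X\}=g_*-\int_0^tg_u\,du$, and so
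\[
\rho_G=\mathcal{T}(g_*D)-\int_0^1(1-I_u)\mathcal{T}(g_uD)\,du.
\]
By~\eqref{eq:averaging},
\begin{equation}\label{eq:rhoG}
\delta_j^m(\rho_G)\le C2^{-j/2}\Big\{\|g_*D\|_{Q_0,2}+\int_0^1\|g_uD\|_{Q_0,2}\,du\Big\}.
\end{equation}
If $|G|\le1$, the expression in braces is at most $(1+M)M^{1/2}$. If every $H_k\ge1/2$, then $m=1$ and $V_j^m=V_j$, so $\delta_j(\rho_G)\le C2^{-j/2}$. The same holds for $\rho_1$. Applying~\eqref{eq:lip} to $\rho_G/\rho_1$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:universal}}
By Lemma~\ref{lem:phi}, a fixed multiple of the function $\phi$ in~\eqref{eq:dual} lies in the class $\Phi$ with $b_j=\beta_j$. Lemma~\ref{lem:balance} gives~\eqref{eq:oracle}, since $\eta$ is at most the last term of the sum.

If $\rr_n(Q)\to0$, then $\beta_j\to0$ by Corollary~\ref{cor:criterion} and Lemma~\ref{lem:phi}. The right side of~\eqref{eq:oracle} is at most $C\beta_J+C\sum_{j\le J}\beta_{j-1}2^{-(J-j)d/2}$, which tends to zero. The converse holds because $(\Sboost-S_\lambda)^2\le|\Sboost-S_\lambda|$. \qed

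\subsection*{Proof of Theorem~\ref{thm:rates}}
Let $J=\lfloor(2s+d)^{-1}\log_2n\rfloor$. Then $2^{-J(s+1/2)}$ and $\{2^{J(d-1)}/n\}^{1/2}$ are both of order $r_n$.

\emph{Part (a).} For $B\in\pp_J$, let $\psi_B$ be the product of the tent functions of height one on the sides of $B$. For independent uniform signs $\varepsilon_B$, put
\[
\lambda_\varepsilon=\frac{\Lambda_L+\Lambda_U}{2}+a2^{-Js}\sum_B\varepsilon_B\psi_B.
\]
The sum is bounded by one and has Lipschitz constant at most $2\cdot2^{JH_k}$ in coordinate $k$. Since $s\le H_k$, we have $\lambda_\varepsilon\in\LL^s$ for a small constant $a>0$.

The likelihood~\eqref{eq:lik} factorizes over boxes, so the signs are independent given the data. Let $\varepsilon'$ be a second, conditionally independent draw from their posterior. Changing one sign changes the law of the data by a Kullback--Leibler divergence of at most $Cn2^{-2Js}\mo(B)\le C$. Since $\varepsilon_B'$ is a randomized test of $\varepsilon_B$, the two-point testing bound gives $\EE|\varepsilon_B-\varepsilon_B'|\ge c$.

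Given the data, the differences $\varepsilon_B-\varepsilon_B'$ are independent and symmetric. They are also independent of the new history. For any estimator $\hat h$ of $A\lambda_\varepsilon$, the triangle, Khintchine and Jensen inequalities therefore give
\begin{equation}\label{eq:khintchine}
\begin{aligned}
2\EE|\hat h-A\lambda_\varepsilon|&\ge\EE|A(\lambda_\varepsilon-\lambda_{\varepsilon'})|
\ge c2^{-Js}\,\EE\Big\{\sum_B(\varepsilon_B-\varepsilon_B')^2(A\psi_B)^2\Big\}^{1/2}\\
&\ge c2^{-Js}\,\EE\Big\{\sum_B(A\psi_B)^2\Big\}^{1/2}.
\end{aligned}
\end{equation}
Similarly $\EE\|\lambda_\varepsilon-\lambda_{\varepsilon'}\|_{\mo,1}\ge c2^{-Js}$, which is the bound for the hazard quoted after the theorem.

Let $\Sigma=\sum_BA\psi_B\in[0,1]$. Assumption~\ref{asm} gives $\EE\Sigma\ge c_1>0$. If the graph of the new path meets $N\ge1$ boxes, the last square root in~\eqref{eq:khintchine} is at least $\Sigma/N^{1/2}$. For a path $x+W$,
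\[
N\le N':=\sum_{i=1}^{2^J}\prod_{k=1}^p\big(2+2^{JH_k}\,\mathrm{osc}_iW_k\big),
\]
where $\mathrm{osc}_i$ is the oscillation over the $i$-th time interval. Self-similarity and stationarity of increments give $\EE N'\le C2^J$. The starting points for which $x+W$ meets $\xx$ have Lebesgue measure at most $\prod_k(1+\mathrm{osc}_{[0,1]}W_k)$, which is square integrable. By the Cauchy--Schwarz and Markov inequalities, $Q_0(N>y2^J)\le Cy^{-1/2}$. Assumption~\ref{asm}(i) then gives $Q(N>y2^J)\le Cy^{-1/4}$.

Choose the constant $y$ so that this probability is at most $c_1/2$. The last expectation in~\eqref{eq:khintchine} is then at least $(c_1/2)(y2^J)^{-1/2}$. Passing from cumulative hazards to survival probabilities as in the proof of Theorem~\ref{thm:minimax} gives (a).

\emph{Part (b).} On $\LL^s$ we have $\|\lambda-P_J\lambda\|_{\mu,2}\le C2^{-Js}$. By Lemma~\ref{lem:movement}, the right side of~\eqref{eq:oracle} is at most
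\[
C2^{-J(s+1/2)}+Cn^{-1/2}\sum_{j=0}^J2^{j(d-1)/2}\le Cr_n,
\]
because $d>1$.

\emph{Part (c).} Take $s=0$. The lower bound follows by squaring (a). For the upper bound let $G\in L^2(Q)$. In the notation of~\eqref{eq:rhoG}, Jensen's inequality gives $\EE g_*^2\le\EE G^2$ and $\int_0^1\EE g_u^2\,du\le M\EE G^2$. As $D\le M$, it follows that $\delta_j^m(\rho_G)\le C2^{-j/2}\|G\|_{Q,2}$.

Let $\Pi_j$ project $L^2(\mo)$ onto $\{v/\rho_1:v\in V_j^m\}$, with $\Pi_{-1}=0$. These spaces are nested and have dimension at most $m^p2^{jd}$. Since $A^*G=\rho_G/\rho_1$, the operator norm of $A-A\Pi_j$ is at most $C2^{-j/2}$. Therefore
\[
\|A\Pi_J\|_\HS^2=\sum_{j=0}^J\|A(\Pi_j-\Pi_{j-1})\|_\HS^2\le C\sum_{j=0}^J2^{j(d-1)}\le C2^{J(d-1)}.
\]
Taking $K=A\Pi_J$ in~\eqref{eq:kappa} gives $\kappa_n\le Cn^{-1/d}$, and Theorem~\ref{thm:minimax} applies. \qed

\subsection*{Proof of Corollary~\ref{cor:test}}
Define $w_G$ by $\int fw_G\,d\mo=\EE\{G\int_0^1Y(t)f(Z(t))\,dt\}$, so that $w_1=w$. Given the first sample, $\hat\theta-\theta$ has mean $\int\phi(\lambda-\lhat)\,d\mu$, where $\phi=(1-I_{t_0})w_G/w$. Its variance is at most $2(1+\|\lhat\|_{\mu,2}^2)/n$.

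The conditional density $q_u$ of $T$ is still bounded by $\Lambda_U$, and $w\ge e^{-\Lambda_U}$. As in~\eqref{eq:w},
\[
w_G=A^*G-\int_0^1(1-I_u)A^*(Gq_u)\,du.
\]
Hence \eqref{eq:lip} and Lemma~\ref{lem:movement} give $\|\phi-P_j\phi\|_{\mu,2}\le C2^{-j/2}$. Lemma~\ref{lem:balance}, which does not require~\eqref{eq:S}, now yields $\EE|\hat\theta-\theta|\le Cn^{-1/(2d)}$. The statements about size and power follow from Markov's inequality. \qed

\end{document}
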